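# Stability of Consistent Conjectural Variations: A Short Proof for Nondegenerate Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the stability theorem of Calderone, Chasnov, Burden and Ratliff for two-player quadratic games with affine conjectures and invertible cost matrices $M_1,M_2$. The theorem says that three properties of a consistent pair of conjecture slopes are equivalent: local asymptotic stability under repeated best response, a linearization with spectral radius less than one, and strict dominance of the associated invariant subspace of $M_2^{-\top}M_1$. The proof treats one response at a time and needs no formula for the composite update. An identity for rank-one perturbations settles the case of spectral radius one, which the original linearization argument does not cover.

## 1 Introduction

An agent who expects an opponent to react will optimize against a model of that reaction. In economics such a model is called a conjectural variation (Bowley, 1924). When each model agrees with the response it predicts, the players are at a *consistent conjectural variations equilibrium* (CCVE) (Bresnahan, 1981; Başar and Olsder, 1998). Conjectures have recently been used to describe human–machine adaptation (Chasnov et al., 2023) and learning in hierarchical games (Morri et al., 2025). A game can have many consistent conjectures, so it matters which of them are stable when the players keep revising their models.

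Calderone et al. (2023, Theorem 5) answer this question for quadratic games with invertible cost matrices. Theirs is the closest earlier work, and it contains the only proof of the theorem that we know. They first derive a closed form for two successive responses, using block inversion and the Woodbury identity. They then linearize it with a second use of that identity, and build a further similarity transformation to pass from one player to the other. Finally they invoke the Hartman–Grobman theorem. This last step requires hyperbolicity, so it does not exclude an asymptotically stable point with an eigenvalue of modulus one, such as the origin for $t\mapsto t-t^3$.

The underlying principle is familiar in several fields. In numerical analysis, Riccati iterations are viewed as subspace iterations, which converge to a dominant subspace (Parlett and Poole, 1973; Ammar and Martin, 1986). In geometry, attracting fixed points are tied to eigenvalue gaps through proximality (Guéritaud et al., 2017). In control, exact Riccati error formulas are given by Del Moral and Horton (2021, Corollary 1.4) for symmetric equations, and by Guo and Liang (2025, Theorem 2.2) for nonsymmetric equations with a spectral gap and a dual solution. To apply such results to the game, one must first identify the composite update, which is the longest computation in the original proof.

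**Contributions.** We prove the full equivalence, for real or complex slopes and under the same invertibility assumption, from three short identities.

- A subtraction gives the exact error after one response (Lemma 1).
- Two block products triangularize both cost matrices at once (Proposition 1). With the chain rule, this gives the linearizations for both players.
- On rank-one errors, the dynamics equal their linearization up to a scalar factor (Lemma 2). This replaces the Hartman–Grobman theorem and needs no hyperbolicity.

The theorem, the triangular form of $M_2^{-\top}M_1$ and the eigenvalue-ratio step are due to Calderone et al. (2023). Triangularizing a pair of matrices through coupled quadratic equations is the deflating-subspace technique of Stewart (1972). The rank-one identity is a form of the formula of Sherman and Morrison (1950), and it is classical that linear fractional and Riccati maps keep low-rank differences of low rank (Chow, 1949; Morf et al., 1974). Our contribution is the proof obtained by applying these tools to single responses.

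## 2 Preliminaries

Player $i\in\{1,2\}$ chooses $x_i\in\mathbb R^{d_i}$, and $-i$ denotes the opponent. Throughout, $\mathbb F$ is either $\mathbb R$ or $\mathbb C$. Slopes and their perturbations have entries in $\mathbb F$, and $\top$ denotes transposition without conjugation. Eigenvalues are taken in $\mathbb C$ and counted with algebraic multiplicity.

### 2.1 Quadratic Games and Affine Conjectures

Player $i$ minimizes the real quadratic cost
$$
f_i(x_i,x_{-i})=\frac12\begin{bmatrix}x_i\\x_{-i}\end{bmatrix}^\top\begin{bmatrix}A_i&B_i^\top\\B_i&D_i\end{bmatrix}\begin{bmatrix}x_i\\x_{-i}\end{bmatrix}+a_i^\top x_i+b_i^\top x_{-i}
$$
under the conjecture $x_{-i}=L_ix_i+\ell_i$, where $L_i$ is $d_{-i}\times d_i$. The theorem concerns only the slopes $L_i$. We call $(L_1^{\mathrm c},L_2^{\mathrm c})$ a *consistent pair* if it solves the coupled Riccati equations
$$
(L_{-i}^{\mathrm c})^\top(A_i+B_i^\top L_i^{\mathrm c})+B_i+D_iL_i^{\mathrm c}=0,\qquad i=1,2. \tag{1}
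$$
These are the first-order conditions on the slopes of a CCVE.

Whenever $A_i+B_i^\top L_i$ is invertible, the slope of player $i$'s response is given by the linear fractional transformation (LFT)
$$
\mathrm{LFT}_{i,-i}(L_i)^\top=-(B_i+D_iL_i)(A_i+B_i^\top L_i)^{-1}. \tag{2}
$$
Two successive responses give the composite update
$$
L_i^+=\Phi_i(L_i):=\mathrm{LFT}_{-i,i}\big(\mathrm{LFT}_{i,-i}(L_i)\big), \tag{3}
$$
which is defined when both responses are. Every fixed point $L_1^{\mathrm c}$ of $\Phi_1$ forms a consistent pair with $L_2^{\mathrm c}=\mathrm{LFT}_{1,2}(L_1^{\mathrm c})$.

As usual, a fixed point is *locally asymptotically stable* if, for each of its neighborhoods, all orbits that start close enough to the point exist for all time, stay in that neighborhood and converge to the point.

### 2.2 Cost Matrices and Dominant Subspaces

Set
$$
M_1=\begin{bmatrix}A_1&B_1^\top\\B_1&D_1\end{bmatrix},\qquad
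M_2=\begin{bmatrix}D_2&B_2\\B_2^\top&A_2\end{bmatrix}.
$$

**Assumption 1.** $\det M_1\neq0$ and $\det M_2\ne0$.

This is the standing assumption of Calderone et al. (2023). Their further condition $A_i\succ0$ will not be needed. Write
$$
\mathbf M_1=M_2^{-\top}M_1=\begin{bmatrix}\mathbf A_1&\mathbf B_1\\\mathbf C_1&\mathbf D_1\end{bmatrix}.
$$

**Definition 1.** An $\mathbf M_1$-invariant subspace of dimension $d_1$ is *dominant* if each of the $d_1$ eigenvalues of $\mathbf M_1$ on it has strictly larger modulus than each of the remaining $d_2$ eigenvalues.

### 2.3 Warm-Up: A Scalar Family

We have made two conventions explicit: the two slopes are paired by (1), and dominance is strict. Both come from Calderone et al. (2023, Proposition 4 and Remark 2). The following example shows that the theorem is false without either one.

Take $(A_1,B_1,D_1)=(1,0,-1)$ and $(A_2,B_2,D_2)=(\alpha,-1,0)$. Then
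$$
\mathrm{LFT}_{1,2}(L)=L,\qquad \Phi_1(L)=\Phi_2(L)=\frac1{\alpha-L},\qquad \mathbf M_1=\begin{bmatrix}-\alpha&1\\-1&0\end{bmatrix}.
$$
For $\alpha=5/2$ the fixed points are $1/2$ and $2$, with derivatives $1/4$ and $4$. The inconsistent pair $(1/2,2)$ is therefore stable for player 1 and unstable for player 2.

For $\alpha=2$ both eigenvalues of $\mathbf M_1$ equal $-1$. The only fixed point is $1$, and
$$
\Phi_1^k(1+t)-1=\frac{t}{1-kt}.
$$
The poles $t=1/k$ accumulate at $0$, so the fixed point is not stable. Our proof of necessity uses the same observation in every dimension: stability keeps the poles away from the fixed point.

## 3 LFT Dynamics: Error Form

From now on, fix a consistent pair and define the square matrices
$$
P_i=A_i+B_i^\top L_i^{\mathrm c},\qquad Q_i=D_i+(L_{-i}^{\mathrm c})^\top B_i^\top .
$$
The errors after one and two responses are
$$
g_i(\Delta)=\mathrm{LFT}_{i,-i}(L_i^{\mathrm c}+\Delta)-L_{-i}^{\mathrm c},\qquad
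G_i(\Delta)=g_{-i}(g_i(\Delta))=\Phi_i(L_i^{\mathrm c}+\Delta)-L_i^{\mathrm c}.
$$

**Lemma 1 (One Response).** *The error $g_i(\Delta)$ is defined exactly when $P_i+B_i^\top\Delta$ is invertible, and then*
$$
g_i(\Delta)^\top=-Q_i\,\Delta\,(P_i+B_i^\top\Delta)^{-1}. \tag{4}
$$

*Proof.* The matrix inverted in (2) is $P_i+B_i^\top\Delta$. By (2) and then (1),
$$
g_i(\Delta)^\top(P_i+B_i^\top\Delta)=-(B_i+D_iL_i^{\mathrm c}+D_i\Delta)-(L_{-i}^{\mathrm c})^\top(P_i+B_i^\top\Delta)=-Q_i\Delta.\qquad\square
$$

## 4 Equilibrium Analysis via Joint Triangularization

The same four matrices $P_i,Q_i$ determine the spectrum of $\mathbf M_1$. Let
$$
S=\begin{bmatrix}I&0\\L_1^{\mathrm c}&I\end{bmatrix},\qquad R=\begin{bmatrix}I&0\\(L_2^{\mathrm c})^\top&I\end{bmatrix}.
$$

**Proposition 1 (Joint Triangularization).** *Under Assumption 1, the matrices $P_1,P_2,Q_1,Q_2$ are invertible, and*
$$
S^{-1}\mathbf M_1S=\begin{bmatrix}H&\ast\\0&H'\end{bmatrix},\qquad H=Q_2^{-\top}P_1,\quad H'=P_2^{-\top}Q_1. \tag{5}
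$$

*Proof.* Block multiplication gives
$$
RM_1S=\begin{bmatrix}P_1&B_1^\top\\0&Q_1\end{bmatrix},\qquad
RM_2^\top S=\begin{bmatrix}Q_2^\top&B_2\\0&P_2^\top\end{bmatrix}. \tag{6}
$$
The lower left blocks vanish because they are, respectively, the left side of (1) for $i=1$ and the transpose of the left side for $i=2$. Both products are invertible, so their diagonal blocks are too. Multiplying the first product on the left by the inverse of the second gives (5). $\square$

Since $P_1$ and $P_2$ are invertible, every consistent pair is a fixed point of (3). By (5), the first block column $[I;L_1^{\mathrm c}]$ of $S$ spans an $\mathbf M_1$-invariant subspace. The eigenvalues of $\mathbf M_1$ on this subspace are those of $H$, and the remaining eigenvalues are those of $H'$.

## 5 Equilibrium Stability

Let Assumption 1 hold. By (4) and Proposition 1, $g_i$ is smooth near $0$ and vanishes at $0$. Its derivative there is the invertible, rank-preserving linear map
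$$
J_i(\Delta)=-(Q_i\Delta P_i^{-1})^\top .
$$
By the chain rule, the linearization of $\Phi_i$ at $L_i^{\mathrm c}$ is $\mathbf\Omega_i=J_{-i}J_i$. Hence
$$
\mathbf\Omega_1(\Delta)=P_2^{-\top}Q_1\,\Delta\,P_1^{-1}Q_2^\top=H'\Delta H^{-1},\qquad
\mathbf\Omega_2=J_1\mathbf\Omega_1J_1^{-1}. \tag{7}
$$
Multiplying out the left side of (5) shows that $H=\mathbf A_1+\mathbf B_1L_1^{\mathrm c}$ and $H'=\mathbf D_1-L_1^{\mathrm c}\mathbf B_1$. So $\mathbf\Omega_1$ is exactly the operator in the original statement.

**Theorem 1 (Calderone et al., 2023, Theorem 5).** *Let Assumption 1 hold, and let $(L_1^{\mathrm c},L_2^{\mathrm c})$ be a consistent pair over $\mathbb F$. The following are equivalent.*

*a. For $i=1,2$, the point $L_i^{\mathrm c}$ is locally asymptotically stable under (3).*

*b. Every eigenvalue of $\mathbf\Omega_1$ has modulus less than one.*

*c. The $\mathbf M_1$-invariant subspace spanned by $[I;L_1^{\mathrm c}]$ is dominant.*

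Any matrix $K_1=[Y_1;X_1]$ with $X_1Y_1^{-1}=L_1^{\mathrm c}$ equals $[I;L_1^{\mathrm c}]Y_1$, so it spans the subspace in c.

**Corollary 1.** *Under Assumption 1, at most one consistent pair is locally asymptotically stable. Suppose there is one. List the eigenvalues $\lambda_j$ of $\mathbf M_1$ by decreasing modulus, and put $\rho=|\lambda_{d_1+1}/\lambda_{d_1}|$. From nearby initial slopes, each player's error after $k$ updates is $O(r^k)$ for every $r>\rho$. It is $O(\rho^k)$ if $\mathbf M_1$ is diagonalizable.*

The proof of the theorem uses one more identity, which carries the warm-up over to matrices.

**Lemma 2 (Rank-One Errors).** *Let Assumption 1 hold, let $\Delta\in\mathbb F^{d_{-i}\times d_i}$ have rank one, and let $k\ge1$. There is a scalar $c_k\in\mathbb F$ such that, for every $t\in\mathbb F$ at which the iterate $G_i^k(t\Delta)$ is defined,*
$$
1+c_kt\ne0\qquad\text{and}\qquad G_i^k(t\Delta)=\frac{t}{1+c_kt}\,\mathbf\Omega_i^k(\Delta). \tag{8}
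$$

*Proof.* Write $\Delta=uv^\top$ and put $c=v^\top P_i^{-1}B_i^\top u$. Then
$$
\Delta P_i^{-1}(P_i+tB_i^\top\Delta)=(1+ct)\Delta .
$$
If $g_i(t\Delta)$ is defined, then $P_i+tB_i^\top\Delta$ is invertible, so the left side is nonzero. Thus $1+ct\neq0$, and (4) becomes
$$
g_i(t\Delta)=s\,J_i(\Delta),\qquad s=\frac t{1+ct}.
$$
The matrix $J_i(\Delta)$ has rank one and does not depend on $t$. The same reasoning therefore applies to the next response, when it is defined, with a constant $c'$ independent of $t$. The constants add:
$$
1+(c+c')t=(1+ct)(1+c's)\ne0,\qquad \frac{s}{1+c's}=\frac{t}{1+(c+c')t}.
$$
Induction over the $2k$ responses gives (8), with $c_k$ the sum of their constants. $\square$

*Proof of Theorem 1.*

**b ⇔ c.** For square matrices $U$ and $V$, the eigenvalues of $\Delta\mapsto U\Delta V$ are all the products of an eigenvalue of $U$ with one of $V$, since this map has matrix $V^\top\otimes U$ (Horn and Johnson, 1991, Theorem 4.2.12). By (7), the eigenvalues of $\mathbf\Omega_1$ are therefore the ratios $\mu'/\mu$ with $\mu'\in\operatorname{spec}(H')$ and $\mu\in\operatorname{spec}(H)$. By (5), these all have modulus less than one exactly when c holds.

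**b ⇒ a.** This is the standard contraction argument. By (7), $\mathbf\Omega_1$ and $\mathbf\Omega_2$ have the same spectral radius $\rho<1$. Fix $i$ and choose $\rho<\sigma<r<1$. The norm $\|\Delta\|_\ast=\sum_{k\ge0}\sigma^{-k}\|\mathbf\Omega_i^k(\Delta)\|$ satisfies $\|\mathbf\Omega_i(\Delta)\|_\ast\le\sigma\|\Delta\|_\ast$. Since $G_i(\Delta)=\mathbf\Omega_i(\Delta)+O(\|\Delta\|^2)$, we have $\|G_i(\Delta)\|_\ast\le r\|\Delta\|_\ast$ on all sufficiently small $\|\cdot\|_\ast$-balls about $0$. These balls are invariant, and every orbit in them tends to $0$.

**a ⇒ b.** Choose a ball about $0$ from which every orbit of $G_1$ exists and tends to $0$. Let $\Delta$ be a rank-one matrix in this ball. Then $G_1^k(t\Delta)$ is defined for all $k$ and all $t\in\mathbb F$ with $|t|\le1$. By Lemma 2, $1+c_kt$ has no zero with $|t|\le1$, so $|c_k|<1$. Taking $t=1$ in (8) gives
$$
\|\mathbf\Omega_1^k(\Delta)\|=|1+c_k|\,\|G_1^k(\Delta)\|\le2\,\|G_1^k(\Delta)\|\longrightarrow0. \tag{9}
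$$
The rank-one matrices in the ball span $\mathbb F^{d_2\times d_1}$. Hence $\mathbf\Omega_1^k\to0$, which implies b. $\square$

*Proof of Corollary 1.* A dominant subspace, complexified if necessary, lies in the sum of the generalized eigenspaces of $\lambda_1,\dots,\lambda_{d_1}$. The strict gap gives this sum dimension $d_1$, so the two spaces coincide. This determines $L_1^{\mathrm c}$, and then $L_2^{\mathrm c}$ by (2).

The proof of the theorem shows that both $\mathbf\Omega_i$ have spectral radius $|\lambda_{d_1+1}/\lambda_{d_1}|$ and that the errors $\Delta_k$ are $O(r^k)$. If $\mathbf M_1$ is diagonalizable, then so are $H$, $H'$ and both $\mathbf\Omega_i$. In a suitable norm $\mathbf\Omega_i$ then has operator norm $\rho>0$, so
$$
\|\Delta_{k+1}\|\le\rho\,\|\Delta_k\|\,(1+C\|\Delta_k\|)
$$
for some constant $C$. Since $\sum_k\|\Delta_k\|<\infty$, the product of the last factors is finite. Hence $\|\Delta_k\|=O(\rho^k)$. $\square$

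**Remark 1.** Calderone et al. (2023, Corollary 1) state the rate $O(\rho^k)$ with no diagonalizability condition. By (9), that rate fails if $\mathbf\Omega_1$ has a nontrivial Jordan block whose eigenvalue has modulus $\rho$.

**Remark 2.** The closed form of the composite update (Calderone et al., 2023, Theorem 1) was not used, but it follows from the same block products. Let $L_2=\mathrm{LFT}_{1,2}(L_1)$ and $L_1^+=\mathrm{LFT}_{2,1}(L_2)$. Build $R$ from $L_2$, and build $S$ and $S^+$ from $L_1$ and $L_1^+$. As in (6), $RM_1S$ and $RM_2^\top S^+$ are invertible and block upper triangular, and hence so is $(S^+)^{-1}\mathbf M_1S$. Its first block column gives $\mathbf M_1[I;L_1]=[I;L_1^+]W$ with $W$ invertible. That is,
$$
L_1^+=(\mathbf C_1+\mathbf D_1L_1)(\mathbf A_1+\mathbf B_1L_1)^{-1}.
$$

## 6 Discussion & Open Questions

The proof of a ⇒ b uses only that one player's nearby orbits exist and converge. Under Assumption 1, this alone forces exponential stability for both players, and their linearizations have the same spectrum.

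Like the original theorem, the result is local and concerns the slopes. Whether the stable pair satisfies the second-order conditions for a CCVE must still be checked separately. It would be useful to characterize the games in which it does, and to find a counterpart of (6) for three or more players.
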